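\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Threshold widths and profiles of monotone symmetric\\ properties at a prescribed location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the thresholds of monotone symmetric subsets of $\{0,1\}^n$ at a location $p_n\leq 1/2$ with $np_n\to\infty$. On the narrowest scale, the limit profiles are exactly the convolutions of a Gaussian with an arbitrary law. On intermediate scales, every law occurs. When $p_n\to0$ and no subsequence of $p_n$ is of order $n^{-1/k}$ with $k$ an integer, we also find all the profiles on the widest scale, and the exact asymptotic range of the threshold width. Both are governed by the integer $\lceil\log n/\log(1/p_n)\rceil$. At the excluded locations $n^{-1/k}$, we show that the answer depends on $\gcd(n,k)$.
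\end{abstract}

\noindent\emph{Keywords:} threshold width; coarse threshold; increasing failure rate average; $k$-out-of-$n$ system; influence.

\noindent\emph{Mathematics Subject Classification:} Primary 60F20; Secondary 60E15, 60K10.

\section{Introduction}

For $p\in[0,1]$, equip $\{0,1\}^n$ with the product measure
$$\mu_p(x)=p^{|x|}(1-p)^{n-|x|}\;,\qquad |x|=x_1+\dots+x_n\;,$$
and write $\EE_p$ for the corresponding expectation. A subset $A$ of $\{0,1\}^n$ is \emph{monotone} if one cannot leave it by changing a 0 into a 1. It is \emph{non trivial} if neither $A$ nor its complement is empty. For a non trivial monotone $A$, the map $p\mapsto\mu_p(A)$ is an increasing bijection of $[0,1]$. We denote its derivative by $\mu_p'(A)$ and its inverse by $p_A$. In reliability theory, $A$ is the set of failure states of a system whose $n$ components are down independently with probability $p$.

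\begin{defn}
For $\eps\in\,]0,1/2[$, the \emph{threshold width of $A$ at level $\eps$} is
$$\tau(A,\eps)=p_A(1-\eps)-p_A(\eps)\;.$$
\end{defn}

\begin{defn}
We call $A$ \emph{symmetric} if it is invariant under some transitive group of permutations of the coordinates. We call it \emph{cyclic} if it is invariant under the translations of the coordinates, indexed by $\ZZ/n\ZZ$.
\end{defn}

Our subject is the behaviour that a symmetric property may have near a given location $p_n$. Throughout the paper,
\begin{equation}\label{standing}
0<p_n\leq 1/2\qquad\mbox{and}\qquad np_n\to\infty\;.
\end{equation}
Locations above $1/2$ are reached by duality: replacing $A$ by $\{x:(1-x_i)_i\notin A\}$ turns $\mu_p(A)$ into $1-\mu_{1-p}(A)$. To treat sharp and coarse thresholds together, we measure $p$ on a logarithmic scale, with the convention $\mu_p=\mu_1$ for $p>1$.

\begin{defn}\label{defattain}
Let $w_n>0$, and let $F$ be the distribution function of a probability measure on $\RR$. The profile $F$ is \emph{attainable on the scale $w_n$} if there are non trivial monotone symmetric subsets $A_n\subset\{0,1\}^n$, one for each large $n$, such that
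$$F_n(t):=\mu_{p_ne^{tw_n}}(A_n)\longrightarrow F(t)$$
at every continuity point $t$ of $F$. The \emph{cumulative hazard} of $F$ is $H_F=-\log(1-F)\in[0,\infty]$. For $b\geq0$, $\CC_b$ is the class of those $F$ for which $e^{-bt}H_F(t)$ is nondecreasing in $t$.
\end{defn}

When $w_n\to0$, one may replace $p_ne^{tw_n}$ by $p_n+tp_nw_n$, so $w_n$ is the width of the window relative to its location. Two quantities will delimit the relevant scales:
$$\sigma_n=\sqrt{\frac{1-p_n}{np_n}}\;,\qquad k_n=\left\lceil\frac{\log n}{\log(1/p_n)}\right\rceil\;.$$
We have $np_n^{k_n}\leq1<np_n^{k_n-1}$. For large $n$ this gives $2\leq k_n<2+\log_2(np_n)$, whence
\begin{equation}\label{ksmall}
k_n=O(\log n)\;,\qquad k_n^2/(np_n)\to0\;,\qquad k_n\sigma_n\to0\;.
\end{equation}

\begin{defn}
The location $(p_n)$ is \emph{non resonant} if, for every integer $k\geq2$, the sequence $(np_n^k)$ has no limit point in $]0,\infty[$.
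\end{defn}

For instance, $p_n=n^{-o(1)}$ is non resonant, and so is $p_n=n^{-\alpha}$ when $0<\alpha<1$ and $1/\alpha$ is not an integer.

By the theorems of Talagrand \cite{Tal} and of Friedgut and Kalai \cite{FK}, the relative width of a symmetric threshold at $p_n$ is $O(1/k_n)$. The constant was improved by Rossignol \cite{RosLS}. In \cite{Ros}, Rossignol asked which widths really occur at the location $1/2$. Given a nondecreasing sequence of integers $c(n)$ between $\log n$ and $\sqrt n$, with $c(2n)=\Theta(c(n))$, he built symmetric properties in certain dimensions $N(n)$ whose width is of order $1/c(N(n))$. The strongest extension that we know of is due to Ahlberg and Steif, jointly with Martinsson \cite[Theorem 3(b) and the remark after it]{AS}: if $p_n$ stays away from 0 and $1/\sqrt n\ll w_n\ll1/\log n$, then every profile is attainable. At the two ends of this range, \cite[Proposition 4]{AS} gives necessary conditions. A nondegenerate limit is absolutely continuous on the scale $1/\sqrt n$, and its support is an interval on the scale $1/\log n$.

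Our main result, Theorem \ref{thmprofiles}, allows any location satisfying (\ref{standing}) and includes the ends of the range.
\begin{itemize}
\item On the scale $\sigma_n$, the attainable profiles are exactly the convolutions of the standard Gaussian with an arbitrary law.
\item If $\sigma_n\ll w_n\ll1/k_n$, every profile is attainable.
\item On the scale $1/k_n$, at a non resonant location, every profile of $\CC_1$ is attainable. If moreover $p_n\to0$, no other profile is.
\end{itemize}
For non resonant locations tending to 0, Theorem \ref{thmwidths} deduces the whole range of possible widths, with the sharp constant at each end. The existence part of that theorem also holds at $1/2$. There it prescribes $\tau(A_n,\eps)$ up to a factor $1+o(1)$, in every large dimension and with no regularity condition. We do not prove a converse on the widest scale when $p_n$ stays away from 0, and at resonant locations our description is partial.

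The third item has a classical counterpart. Birnbaum, Esary and Marshall \cite{BEM} showed that the limit lifetimes of coherent systems with exponential components are the laws with increasing failure rate average (IFRA), that is, those whose cumulative hazard divided by time is nondecreasing. For symmetric systems with a non resonant threshold at $n^{-\alpha}$, we find that time has to be replaced by its power $\lceil1/\alpha\rceil$.

Section \ref{examples} introduces the systems from which our properties are assembled. Section \ref{hazard} proves a differential inequality with an integer exponent, which is the main new tool. The two theorems are stated and proved in section \ref{main}. In section \ref{resonance} we turn to resonant locations, where an arithmetic obstruction appears.

\section{Three families of systems with explicit thresholds}\label{examples}

We identify a configuration with the set of its failed components. Let $Z$ be a standard Gaussian variable, independent of all other variables, and let $\Phi$ be its distribution function.

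\begin{ex}[$m$-out-of-$n$ system]\label{exvote}
For real $m$, let $A_{m,n}=\{x:|x|\geq m\}$. With $m=np_n$, the central limit theorem gives the profile $\Phi$ on the scale $\sigma_n$. On larger scales this system acts as a switch. Indeed, if $\sigma_n\ll w_n=O(1/k_n)$ and $m=np_ne^{uw_n}$, Chebyshev's inequality shows that $\mu_{p_ne^{tw_n}}(A_{m,n})$ tends to 0 for $t<u$ and to 1 for $t>u$.
\end{ex}

\begin{ex}[Parallel-series system with short blocks]
Fix $k\geq2$, let $n$ be a multiple of $k$, and split the components into blocks of size $k$. The event that some block is entirely down has probability $1-(1-p^k)^{n/k}$. If $np_n^k=k\log2$, its profile on the scale $1/k$ is $1-2^{-e^t}$. This is the extremal shape in Theorem \ref{thmwidths}, but the example only produces it at one location for each $k$.
\end{ex}

\begin{ex}[System with weakly overlapping cuts]
Let $S_1,\dots,S_N$ be sets of $\ell$ components, not necessarily distinct, and let $B$ be the set of configurations containing at least one of them. Put
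$$\Delta(q)=\sum_{a\neq b,\;S_a\cap S_b\neq\emptyset}q^{|S_a\cup S_b|}\;.$$
The inequalities of Harris and Janson (see \cite[Chapter 8]{AlonSpencer}) give
\begin{equation}\label{janson}
(1-q^\ell)^N\leq1-\mu_q(B)\leq\exp\left(-Nq^\ell+\Delta(q)\right)\;.
\end{equation}
Hence $\mu_q(B)\to1-e^{-\lambda}$ whenever $q^\ell\to0$, $Nq^\ell\to\lambda$ and $\Delta(q)\to0$. If the family of sets is stable under translation, $B$ is cyclic.
\end{ex}

\section{The hazard rate of a symmetric subset of $\{0,1\}^n$}\label{hazard}

Let $A$ be monotone and $\mu=\mu_p(A)$. Tensorisation of entropy yields $p\mu_p'(A)\geq(1-\mu)\log\frac1{1-\mu}$ (see \cite[section 5]{Ros}). If $A$ is symmetric, $n\to\infty$ and $p\to0$, then \cite[Theorem 4.1]{RosLS} gives
$$p\mu_p'(A)\geq(1-o(1))\frac{\log n}{\log(1/p)}\,\mu(1-\mu)\;.$$
We need a bound that has the dependence on $\mu$ of the first inequality, and in which the ratio of logarithms of the second is rounded up to an integer.

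The plan is that of Kahn, Kalai and Linial \cite{KKL}, in the interpolation form used by Cordero-Erausquin and Ledoux \cite{CL}: the pivotal sets are small, so they are quickly smoothed out. Our interpolation reveals the failed components as $p$ grows, in the spirit of the martingale proofs of entropy inequalities on Poisson space (see Wu \cite{Wu}). In place of hypercontractivity we use Lemma \ref{lemjumps}, which counts large jumps and is the source of the rounding.

In this section, $\gamma\in\,]0,1/8]$ is a parameter and $r=1/(1-\gamma)$, so that $r-1=\gamma r$. For a function $f$ on $\{0,1\}^n$, let $f^{i,0}$ and $f^{i,1}$ be obtained by setting $x_i$ to 0 and to 1, and let $\nabla_if=f^{i,1}-f^{i,0}$. Russo's formula reads $\frac{d}{ds}\EE_sf=\sum_i\EE_s\nabla_if$. For nonnegative arguments, define
$$D(a,b)=b^r-a^r-ra^{r-1}(b-a)\;,\qquad\psi(u,v)=\gamma u+(1-\gamma)v-u^\gamma v^{1-\gamma}\;.$$
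The function $\psi$ is convex and homogeneous of degree one, and $D(a,b)=r\psi(a^r,b^r)$. Since $u^\gamma v^{1-\gamma}\leq2\gamma\sqrt{uv}+(1-2\gamma)v$, we have
\begin{equation}\label{psilow}
\psi(u,v)\geq\gamma\left(\sqrt u-\sqrt v\right)^2\;.
\end{equation}
For $0\leq b\leq a$, write $D(a,b)=r\int_b^a(a^{r-1}-y^{r-1})\,dy$. By concavity of $y^{r-1}$, the integrand does not decrease when $b$ is subtracted from both $a$ and $y$. Thus
\begin{equation}\label{Dup}
D(a,b)\leq D(a-b,0)=(r-1)(a-b)^r\qquad(0\leq b\leq a)\;.
\end{equation}

Fix $p\in\,]0,1/2]$. For a function $f$ and $s\in[0,p]$, let
$$f_s(x)=\EE f(x\cup Y)\;,\qquad\mbox{where $Y$ has law }\mu_{(p-s)/(1-s)}\;.$$
Then $f_p=f$ and $\EE_sf_s=\EE_pf$. For $f\geq0$, put $N_f(s)=\EE_s[(f_s)^r]$. In particular, $N_f(0)=(\EE_pf)^r$.

\begin{lem}\label{lemder}
For $f\geq0$ and $s\in[0,p]$,
$$\nabla_i(f_s)=\frac{1-p}{1-s}\,(\nabla_if)_s\qquad\mbox{and}\qquad N_f'(s)=\sum_{i=1}^n\EE_sD\left((f_s)^{i,0},(f_s)^{i,1}\right)\geq0\;.$$
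\end{lem}

\begin{proof}
The coordinate $x_i$ affects $x\cup Y$ only when $Y_i=0$, which has probability $(1-p)/(1-s)$. This is the first identity. Russo's formula, applied to $Y$, then gives
$$\partial_sf_s=-\frac{1-p}{(1-s)^2}\sum_i(1-x_i)(\nabla_if)_s=-\sum_i\frac{1-x_i}{1-s}\,\nabla_i(f_s)\;.$$
A second application, this time to $x$, yields
$$N_f'(s)=\sum_i\EE_s\left[\nabla_i\big((f_s)^r\big)-r\,\frac{1-x_i}{1-s}\,(f_s)^{r-1}\nabla_i(f_s)\right]\;.$$
It remains to integrate over $x_i$ in the $i$-th term.
\end{proof}

\begin{lem}\label{lemjumps}
Let $R=\gamma^{-1/\gamma}$ and $K_0=\exp(6R/\gamma^2)$. Let $s\in\,]0,1/2]$, let $j\geq1$ be an integer, and let $\nu=h\mu_s$ be a probability measure such that $\nu(h>K_0^js^{1-j})\geq1-\gamma$. Then
$$\mathcal E:=s\sum_{i=1}^n\EE_s\psi(h^{i,0},h^{i,1})\geq(1-4\gamma)j\;.$$
\end{lem}

\begin{proof}
We may assume that $\mathcal E\leq j$. Let $h_i=\EE_s[h\,|\,x_1,\dots,x_i]$. The ratio $L_i=h_i/h_{i-1}$ is defined on $\{h_{i-1}>0\}$, which has full $\nu$-measure. Given $x_1,\dots,x_{i-1}$, it takes a value $u_i$ if $x_i=0$ and a value $v_i$ if $x_i=1$, with $(1-s)u_i+sv_i=1$. In particular, $u_i\leq2$ and $v_i\leq1/s$. Under $\nu$, the conditional probability that $x_i=1$ is $sv_i$. By Jensen's inequality and the homogeneity of $\psi$,
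\begin{equation}\label{jensen}
\mathcal E\geq s\sum_i\EE_s\left[h_{i-1}\psi(u_i,v_i)\right]=\EE_\nu\sum_is\,\psi(u_i,v_i)\;.
\end{equation}

Say that $i$ is \emph{large} if $v_i>R$; this depends only on $x_1,\dots,x_{i-1}$. In that case $u_i\leq1$, and $R^{-\gamma}=\gamma$ gives $\psi(u_i,v_i)\geq(1-2\gamma)v_i$. Let $J$ be the number of large indices $i$ with $x_i=1$. By (\ref{jensen}),
\begin{equation}\label{EJ}
\mathcal E\geq(1-2\gamma)\,\EE_\nu J\;.
\end{equation}

Let $\xi_i=0$ if $i$ is large and $\xi_i=L_i-1$ otherwise, and put $m_i=\EE_\nu[\xi_i\,|\,x_1,\dots,x_{i-1}]$. If $i$ is not large, then $u_i,v_i\leq R$, and (\ref{psilow}) gives
$$m_i=\EE_s[L_i(L_i-1)\,|\,x_1,\dots,x_{i-1}]=s(1-s)(v_i-u_i)^2\leq\frac{4R}{\gamma}\,s\,\psi(u_i,v_i)\;.$$
In the same case,
$$\EE_\nu[\xi_i^2\,|\,x_1,\dots,x_{i-1}]=\EE_s[L_i(L_i-1)^2\,|\,x_1,\dots,x_{i-1}]\leq Rm_i\;.$$
Thus $V:=\EE_\nu\sum_im_i\leq4Rj/\gamma$ by (\ref{jensen}), and the sum of the martingale differences $\xi_i-m_i$ has second moment at most $RV$ under $\nu$. Consequently,
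$$\EE_\nu\Big|\sum_i\xi_i\Big|\leq V+\sqrt{RV}\leq6Rj/\gamma\;.$$
By Markov's inequality, $\exp(\sum_i\xi_i)\leq K_0^j$ with $\nu$-probability at least $1-\gamma$.

Now $h=\prod_iL_i\leq s^{-J}\exp(\sum_i\xi_i)$, $\nu$-almost surely. With $\nu$-probability at least $1-2\gamma$, we therefore have $K_0^js^{1-j}<h\leq K_0^js^{-J}$, that is, $J>j-1$. As $J$ is an integer, this means $J\geq j$. By (\ref{EJ}), $\mathcal E\geq(1-2\gamma)^2j$.
\end{proof}

\begin{lem}\label{lemdecay}
Let $K_1=(K_0/\gamma)(2/\gamma^2)^{1/\gamma}$, and let $j\geq1$ be an integer. If $f$ takes its values in $\{0,1\}$ and $\delta:=\EE_pf\leq K_1^{-j}p^{j-1}$, then
$$\int_0^pN_f(s)\,ds\leq\frac{p\,\delta}{(1-7\gamma)(j+1)}\;.$$
\end{lem}

\begin{proof}
Assume that $\delta>0$. The function $N=N_f$ is nondecreasing and $N(p)=\delta$. Hence
$$I=\{s\in[\gamma p,p]:\;N(s)\geq\gamma\delta/j\}$$
is an interval with right endpoint $p$. For $s\in I$, let $h=(f_s)^r/N(s)$, $\nu=h\mu_s$ and $M=K_0^js^{1-j}$. By the choice of $K_1$, $M\delta\leq(\gamma^2/2)^{j/\gamma}$. On $\{h\leq M\}$ we have $(f_s)^r=f_s\,(f_s)^{\gamma r}\leq f_s\,(M\delta)^\gamma$, and so
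$$\nu(h\leq M)\leq\frac{(M\delta)^\gamma\,\delta}{N(s)}\leq\left(\frac{\gamma^2}{2}\right)^j\frac j\gamma\leq\gamma\;.$$
Put $\kappa=(1-4\gamma)j$. Lemmas \ref{lemder} and \ref{lemjumps} give $sN'(s)=rN(s)\mathcal E\geq\kappa N(s)$ on $I$. It follows that $N(s)\leq\delta(s/p)^\kappa$ on $I$, and that $N(s)\leq\delta\left((s/p)^\kappa+\gamma/j\right)$ on the whole of $[\gamma p,p]$. Since $N$ is nondecreasing,
$$\int_0^pN\leq\frac1{1-\gamma}\int_{\gamma p}^pN\leq\frac{p\,\delta}{1-\gamma}\left(\frac1{\kappa+1}+\frac\gamma j\right)\leq\frac{p\,\delta}{(1-\gamma)(j+1)}\left(\frac1{1-4\gamma}+2\gamma\right)\;.$$
The last bracket is at most $1/((1-2\gamma)(1-4\gamma))$, and $(1-\gamma)(1-2\gamma)(1-4\gamma)\geq1-7\gamma$.
\end{proof}

\begin{prop}\label{prophazard}
For every $\gamma\in\,]0,1/8]$ there is a constant $K=K(\gamma)$ with the following property. Let $A\subset\{0,1\}^n$ be non trivial, monotone and symmetric, let $p\in\,]0,1/2]$, and put $\mu=\mu_p(A)$. If $k\geq2$ is an integer such that $\mu\leq n(p/K)^{k-1}$, then
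$$p\,\mu_p'(A)\geq(1-7\gamma)\,k\,(1-\mu)^{1/(1-\gamma)}\log\frac1{1-\mu}\;.$$
\end{prop}

\begin{proof}
Take $K=2K_1$. The right-hand side is at most $k\mu$, so we may assume that $p\mu_p'(A)\leq k\mu$. The functions $\pi_i=\nabla_i\II_A$ take their values in $\{0,1\}$. By symmetry, Russo's formula and the bound $k\leq2^{k-1}$,
$$\EE_p\pi_i=\frac{\mu_p'(A)}n\leq\frac{k\mu}{np}\leq K_1^{-(k-1)}p^{k-2}\;.$$
So Lemma \ref{lemdecay} applies to each $\pi_i$, with $j=k-1$.

Let $g=1-\II_A$. By Lemma \ref{lemder}, $0\leq(g_s)^{i,0}-(g_s)^{i,1}\leq(\pi_i)_s$. Together with (\ref{Dup}), the same lemma gives $N_g'(s)\leq(r-1)\sum_iN_{\pi_i}(s)$. Integrating from 0 to $p$,
$$\frac{(1-\mu)-(1-\mu)^r}{r-1}\leq\frac{p\,\mu_p'(A)}{(1-7\gamma)k}\;.$$
Finally, $y-y^r=y^r(y^{1-r}-1)\geq(r-1)y^r\log(1/y)$ for $y\in\,]0,1]$.
\end{proof}

We shall use this inequality in its integrated form.

\begin{cor}\label{corhazard}
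Suppose that $p_n\to0$. Let $\ell_n\geq2$ be integers such that, for every $K>0$, $n(p_n/K)^{\ell_n-1}\geq1$ for large $n$. Let $\ell_nw_n\to1$. Then, for any non trivial monotone symmetric subsets $A_n\subset\{0,1\}^n$ and any $t<t'$, the functions $F_n$ of Definition \ref{defattain} satisfy
\begin{equation}\label{integrated}
1-F_n(t')\leq\left(1-F_n(t)\right)^{\exp(t'-t)}+o(1)\;.
\end{equation}
In particular, every profile attainable on the scale $w_n$ belongs to $\CC_1$.
\end{cor}

\begin{proof}
Fix $\eta\in\,]0,1[$, and choose $\gamma$ so small that $(1-7\gamma)\eta^{r-1}>1-\eta$. For $y\in[t,t']$, the factor $e^{yw_n}$ stays between two positive constants. For large $n$, Proposition \ref{prophazard} therefore applies at every $p=p_ne^{yw_n}$, with $k=\ell_n$. If $1-F_n(t')\geq\eta$, it shows that on $[t,t']$,
$$(\log H_{F_n})'\geq\ell_nw_n(1-7\gamma)\eta^{r-1}\geq1-\eta\;.$$
Hence, for large $n$,
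$$1-F_n(t')\leq\max\left\{\eta,\;(1-F_n(t))^{\exp((1-\eta)(t'-t))}\right\}\;.$$
Since $(y,a)\mapsto y^a$ is uniformly continuous on $[0,1]\times[1,e^{t'-t}]$, letting $\eta\to0$ proves (\ref{integrated}). A limit $F$ of the $F_n$ thus satisfies $H_F(t')\geq e^{t'-t}H_F(t)$ for all continuity points $t<t'$, and for all $t<t'$ by right continuity.
\end{proof}

\section{Symmetric threshold widths between $\sqrt{p/n}$ and $p\log(1/p)/\log n$}\label{main}

We now build properties with a given profile. Note first that $F$ is attainable by cyclic subsets if and only if the L\'evy distance from $F_n$ to $F$, minimised over all non trivial monotone cyclic subsets of $\{0,1\}^n$, tends to 0. So the set of such profiles is closed under weak convergence. For the same reason, it is enough to show that every subsequence has a further subsequence along which $F$ is attained.

Our building blocks are nested cyclic systems whose cumulative hazard can be tuned freely.

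\begin{lem}\label{lemblocks}
Let $\Lambda>0$, and let $\ell_n\geq2$ be integers with $\ell_n=O(k_n)$ and $np_n^{\ell_n}\to0$. There are monotone cyclic subsets $B_n(\lambda)\subset\{0,1\}^n$, nondecreasing in $\lambda\in\,]0,\Lambda]$, such that
$$\mu_{q_n}(B_n(\lambda))\longrightarrow1-\exp(-\lambda e^y)\qquad\mbox{whenever}\qquad\ell_n\log(q_n/p_n)\to y\in\RR\;.$$
\end{lem}

\begin{proof}
We drop the index $n$ from $p$, $q$ and $\ell$. Call $S\subset\ZZ/n\ZZ$ a Sidon set if the differences of its ordered pairs of distinct elements are all different. Then $|S\cap(S+z)|\leq1$ for $z\neq0$. For $\ell$ independent uniform points, a repeated point or a repeated difference is a nontrivial linear relation with coefficients of absolute value at most 2. Each such relation has probability at most $2/n$, and there are $O(\ell^4)=o(n)$ of them. So, for large $n$, at least half of the $\ell$-element sets are Sidon sets.

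Let $M=\lfloor\Lambda/(np^\ell)\rfloor$, and draw $S_1,\dots,S_M$ independently and uniformly among the Sidon sets of size $\ell$. We bound $\Delta(p)$ for the family of the $nM$ translates $S_a+z$. A Sidon set meets at most $\ell^2$ of its other translates, each in one point. The pairs with the same index $a$ thus contribute at most
$$nM\ell^2p^{2\ell-1}\leq\Lambda\cdot np^\ell\cdot\frac{\ell^2}{np}\;.$$
Now let $S$ and $S'$ be translates with different indices. A given set $U$ is contained in $S'$ with probability at most $2(\ell/n)^{|U|}$. Conditioning on $S$,
$$\EE\left[p^{-|S\cap S'|}\II_{S\cap S'\neq\emptyset}\right]\leq2\sum_{i=1}^\ell\binom\ell i\left(\frac\ell{np}\right)^i\leq2\left(e^{\ell^2/(np)}-1\right)\;.$$
The expected contribution of all these pairs is at most $2\Lambda^2(e^{\ell^2/(np)}-1)$. By (\ref{ksmall}), the sets $S_a$ can be chosen so that $\Delta(p)\to0$.

Let $B_n(\lambda)$ consist of the configurations containing a translate of some $S_a$ with $a\leq\lambda/(np^\ell)$. We have $q^\ell\sim e^yp^\ell\to0$ and $n\lfloor\lambda/(np^\ell)\rfloor q^\ell\to\lambda e^y$. Moreover, $\Delta(q)\leq\max(1,q/p)^{2\ell}\Delta(p)\to0$, and $\Delta$ only decreases on passing to a subfamily. The result follows from (\ref{janson}).
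\end{proof}

The blocks are glued together by $m$-out-of-$n$ switches. This device is taken from the proof of \cite[Theorem 3]{AS}. Here we also use it when the probability of a block varies across the window.

\begin{lem}\label{lemglue}
Let $\ell_n$ be as in Lemma \ref{lemblocks}. If $w_n/\sigma_n\to\infty$ and $\ell_nw_n\to b\in[0,\infty[$, then every $F\in\CC_b$ is attainable on the scale $w_n$ by cyclic subsets.
\end{lem}

\begin{proof}
Write $F(t)=1-\exp(-\lambda(t)e^{bt})$, where $\lambda(\cdot)$ is nondecreasing. At its continuity points, $\lambda(\cdot)$ is a limit of nondecreasing step functions that vanish near $-\infty$ and are infinite near $+\infty$. We may therefore assume that there are $t_1<\dots<t_m<t_{m+1}=\infty$ and $0<\lambda_1<\dots<\lambda_m=\infty$ such that $\lambda(t)=0$ for $t<t_1$ and $\lambda(t)=\lambda_j$ on $[t_j,t_{j+1}[$. Apply Lemma \ref{lemblocks} with $\Lambda$ larger than all the finite $\lambda_j$, put $B_n(\infty)=\{0,1\}^n$, and define
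\begin{equation}\label{glued}
A_n=\bigcup_{j=1}^m\left(A_{np_ne^{t_jw_n},\,n}\cap B_n(\lambda_j)\right)\;.
\end{equation}
This subset is monotone and cyclic, and it is non trivial for large $n$. Let $q_n=p_ne^{tw_n}$, with $t\in\,]t_j,t_{j+1}[$. By Example \ref{exvote}, with $\mu_{q_n}$-probability tending to 1, a configuration belongs to the first $j$ switches and to no other. It then belongs to $A_n$ if and only if it belongs to $B_n(\lambda_j)$. Since $\ell_n\log(q_n/p_n)\to bt$, we get $\mu_{q_n}(A_n)\to F(t)$. For $t<t_1$, the limit is 0.
\end{proof}

On the scale $\sigma_n$, the fluctuations of $|x|$ can no longer be neglected. Let the components fail one by one in a uniformly random order. For a non trivial monotone $A$, let $M(A)$ be the number of failures needed to enter $A$. Its law is Samaniego's signature of the system \cite{Sam}, and $\PP(M(A)\leq m)$ is the proportion of $\{x:|x|=m\}$ that lies in $A$. Put
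$$W(A)=\frac{M(A)-np_n}{np_n\sigma_n}\;.$$

\begin{lem}\label{lemsignature}
For any non trivial monotone subsets $A_n\subset\{0,1\}^n$ and any $t\in\RR$,
$$\mu_{p_ne^{t\sigma_n}}(A_n)=\PP\left(W(A_n)+Z\leq t\right)+o(1)\;.$$
\end{lem}

\begin{proof}
The left-hand side equals $\PP(M(A_n)\leq X_n)$, where $X_n$ is an independent binomial variable with parameters $n$ and $p_ne^{t\sigma_n}$. Since $\sigma_n\to0$ and $np_n\sigma_n=\sqrt{np_n(1-p_n)}\to\infty$, the variable $(X_n-np_n)/(np_n\sigma_n)$ converges in law to $t-Z$. The limit law has no atom, so the distribution functions converge uniformly. Conditioning on $W(A_n)$ ends the proof.
\end{proof}

Here is the main result.

\begin{thm}\label{thmprofiles}
Let $0<p_n\leq1/2$ and $np_n\to\infty$.
\begin{enumerate}
\item A profile is attainable on the scale $\sigma_n$ if and only if it is the distribution function of $W+Z$, for some real random variable $W$ independent of the standard Gaussian $Z$.
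\item If $w_n/\sigma_n\to\infty$ and $k_nw_n\to0$, every profile is attainable on the scale $w_n$.
\item Let $(p_n)$ be non resonant. Every $F$ such that $e^{-t}\log\frac1{1-F(t)}$ is nondecreasing is attainable on the scale $1/k_n$. If $p_n\to0$, these are the only profiles attainable on that scale.
\end{enumerate}
In all the existence statements, the subsets can be taken cyclic.
\end{thm}

\begin{rem}
Let $p_n=n^{-\alpha}$, where $0<\alpha<1$ and $1/\alpha$ is not an integer, and let $k=\lceil1/\alpha\rceil$. Let $G$ be the distribution function of a positive random variable $T$. The third assertion says that $u\mapsto\mu_{up_n}(A_n)$ converges weakly to $G$, for some monotone symmetric subsets $A_n$, if and only if
$$u\longmapsto u^{-k}\log\frac1{1-G(u)}$$
is nondecreasing. Equivalently, $T^k$ is IFRA. Thus the set of limit laws of coarse symmetric thresholds does not change while $\alpha$ moves in $]1/k,1/(k-1)[$, and it shrinks each time $\alpha$ passes below the reciprocal of an integer.
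\end{rem}

\begin{proof}[Proof of Theorem \ref{thmprofiles}]
The choice $\ell_n=2k_n$ is always allowed in Lemma \ref{lemblocks}, because $np_n^{2k_n}\leq1/n$. As $\CC_0$ contains all profiles, the second assertion is the case $b=0$ of Lemma \ref{lemglue}.

We turn to the first assertion. If $F$ is attained by $(A_n)$, Lemma \ref{lemsignature} shows that $W(A_n)+Z$ converges in law to $F$. Then $(W(A_n))$ is tight, and any subsequential limit $W$ has the required property.

For the converse, it suffices to treat a finitely supported $W$. Its distribution function is $1-e^{-\lambda(t)}$, with $\lambda(\cdot)$ a step function as in the proof of Lemma \ref{lemglue}. Define $A_n$ by (\ref{glued}), with $w_n=\sigma_n$ and $\ell_n=2k_n$. Fix $j<m$, and write $W_n=W(B_n(\lambda_j))$. Since $\ell_n\sigma_n\to0$, Lemmas \ref{lemblocks} and \ref{lemsignature} give $\PP(W_n+Z\leq t)\to1-e^{-\lambda_j}$ for every $t$. For all $y$ and $t$,
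$$\PP(W_n\leq y)\,\Phi(t-y)\leq\PP(W_n+Z\leq t)\leq\PP(W_n\leq y)+\Phi(t-y)\;.$$
Letting $n\to\infty$ and then $t\to\pm\infty$, we find that $\PP(W_n\leq y)\to1-e^{-\lambda_j}$ for every $y$. If $y\in\,]t_j,t_{j+1}[$ and $n$ is large, $A_n$ and $B_n(\lambda_j)$ have the same elements of weight $\lfloor np_n(1+y\sigma_n)\rfloor$. Hence $\PP(W(A_n)\leq y)\to1-e^{-\lambda_j}$. This probability is eventually 0 if $y<t_1$, and eventually 1 if $y>t_m$. So $W(A_n)$ converges in law to $W$, and Lemma \ref{lemsignature} gives the desired profile.

For the third assertion, we may pass to a subsequence along which $k_n$ is constant or tends to infinity.

Suppose that $k_n=k$. Then $np_n^k\leq1<np_n^{k-1}$, so non resonance and (\ref{standing}) force $np_n^k\to0$ and $np_n^{k-1}\to\infty$. Both Lemma \ref{lemglue}, with $b=1$, and Corollary \ref{corhazard} apply with $\ell_n=k$.

Suppose that $k_n\to\infty$. The integers $\ell_n=k_n+\lceil\sqrt{k_n}\,\rceil$ satisfy $np_n^{\ell_n}\leq2^{-\sqrt{k_n}}\to0$, and Lemma \ref{lemglue} applies with $b=1$. If $p_n\to0$, put $L_n=\log(1/p_n)$ and take instead
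$$\ell_n=1+\left\lfloor\frac{\log n}{L_n+\sqrt{L_n}}\right\rfloor\sim k_n\;.$$
For every $K$, we have $(\ell_n-1)(L_n+\log K)\leq\log n$ for large $n$. So Corollary \ref{corhazard} applies.
\end{proof}

We can now read off the possible widths. Fix $\eps\in\,]0,1/2[$, and define
$$\tau_n^-=2\,\Phi^{-1}(1-\eps)\sqrt{\frac{p_n(1-p_n)}n}\;,\qquad\tau_n^+=p_n\left[\left(\log_2\frac1\eps\right)^{1/k_n}-\left(\log_2\frac1{1-\eps}\right)^{1/k_n}\right]\;.$$
These are of order $p_n\sigma_n$ and $p_n/k_n$ respectively, so $\tau_n^-=o(\tau_n^+)$.

\begin{thm}\label{thmwidths}
Let $(p_n)$ be non resonant, with $0<p_n\leq1/2$ and $np_n\to\infty$.
\begin{enumerate}
\item Let $(\tau_n)$ be any sequence such that $\tau_n^-\leq\tau_n\leq\tau_n^+$ for large $n$. There are monotone cyclic subsets $A_n\subset\{0,1\}^n$ with $\mu_{p_n}(A_n)\to1/2$ and $\tau(A_n,\eps)\sim\tau_n$.
\item Let $A_n\subset\{0,1\}^n$ be monotone and symmetric, with $\mu_{p_n}(A_n)\to1/2$. Then $\tau(A_n,\eps)\geq(1-o(1))\tau_n^-$. If $p_n\to0$, then also $\tau(A_n,\eps)\leq(1+o(1))\tau_n^+$.
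\end{enumerate}
\end{thm}

\begin{proof}
Put $z=\Phi^{-1}(1-\eps)$, $a=\log\log_2\frac1\eps>0$ and $a'=\log\log_2\frac1{1-\eps}<0$. The function $\omega(y)=e^{a/y}-e^{a'/y}$ is continuous and decreasing on $]0,\infty[$, and $y\,\omega(y)\to a-a'$ at infinity. We have $\tau_n^-=2zp_n\sigma_n$ and $\tau_n^+=p_n\omega(k_n)$.

The first assertion says that the minimum of $|\mu_{p_n}(A)-1/2|+|\tau(A,\eps)/\tau_n-1|$ over the non trivial monotone cyclic subsets $A$ tends to 0. So we may again pass to subsequences. If $(A_n)$ attains a continuous, strictly increasing profile $F$ on a bounded scale $w_n$, the quantiles converge, and
$$\mu_{p_n}(A_n)\to F(0)\;,\qquad\tau(A_n,\eps)\sim p_n\left(e^{w_nF^{-1}(1-\eps)}-e^{w_nF^{-1}(\eps)}\right)\;.$$
Let $v_n=\tau_n/p_n$. We may assume that one of the following cases holds, and in each we apply Theorem \ref{thmprofiles}.
\begin{itemize}
\item $v_n/\sigma_n$ has a finite limit $c\geq2z$. Take $w_n=\sigma_n$ and the centred Gaussian profile with standard deviation $c/(2z)\geq1$.
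\item $v_n/\sigma_n\to\infty$ and $k_nv_n\to0$. Take $w_n=v_n/(2z)$ and $F=\Phi$.
\item $k_nv_n\to c\in\,]0,\infty[$, and $k_n$ is constant or tends to infinity. Take $w_n=1/k_n$ and $F(t)=1-2^{-e^{bt}}$ with $b\geq1$. Then $F\in\CC_1$ and $\tau(A_n,\eps)\sim p_n\omega(bk_n)$. If $k_n=k$, then $c/k\leq\omega(k)$, and we choose $b$ such that $\omega(bk)=c/k$. If $k_n\to\infty$, then $c\leq a-a'$, and we choose $b=(a-a')/c$.
\end{itemize}

For the lower bound in the second assertion, suppose that $\tau(A_n,\eps)\leq cp_n\sigma_n$ along a subsequence, with $c<2z$. For large $n$, the interval $[p_{A_n}(\eps),p_{A_n}(1-\eps)]$ contains $p_n$. Along a further subsequence, it is therefore contained in $[p_ne^{t\sigma_n},p_ne^{t'\sigma_n}]$, for fixed $t<t'$ with $t'-t<2z$. By Lemma \ref{lemsignature},
$$1-2\eps\leq\PP\left(t<W(A_n)+Z\leq t'\right)+o(1)\leq2\Phi\left(\frac{t'-t}2\right)-1+o(1)\;.$$
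This is impossible, since $2\Phi(z)-1=1-2\eps$.

Finally, let $p_n\to0$. The proof of Theorem \ref{thmprofiles} shows that every subsequence has a further one to which Corollary \ref{corhazard} applies with $w_n=1/k_n$. So (\ref{integrated}) holds on this scale. For $\eta\in\,]0,1[$, use it on the intervals $[0,a+\eta]$ and $[a'-\eta,0]$. Since $F_n(0)\to1/2$, we get, for large $n$,
$$1-F_n(a+\eta)\leq2^{-e^{a+\eta}}+o(1)<\eps\;,\qquad1-F_n(a'-\eta)\geq2^{-e^{a'-\eta}}-o(1)>1-\eps\;.$$
Hence $\tau(A_n,\eps)\leq p_n(e^{(a+\eta)/k_n}-e^{(a'-\eta)/k_n})\leq(1+C\eta)\tau_n^+$, where $C$ depends only on $\eps$.
\end{proof}

\section{How the arithmetic of $n$ matters at a resonance}\label{resonance}

The assumption of non resonance cannot be dropped from the third assertion of Theorem \ref{thmprofiles}. If $np_n^k$ is of order one, a single orbit of cuts of size $k$ may change the hazard by a fixed amount, and the tuning of Lemma \ref{lemblocks} is no longer possible. We show that no other construction gets around this.

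We need the Fourier expansion $g=\sum_S\hat g(S)\chi_S$ in $L^2(\mu_s)$, where $\chi_S=\prod_{i\in S}\big((x_i-s)/\sqrt v\big)$ and $v=s(1-s)$. For $\nabla_U=\prod_{i\in U}\nabla_i$, one has
$$\EE_s\nabla_Ug=v^{-|U|/2}\hat g(U)\;,\qquad\|\nabla_Ug\|_2^2=v^{-|U|}\sum_{S\supset U}\hat g(S)^2\;.$$
If $g$ is invariant under a transitive group, then $\sum_{S\ni i}\hat g(S)^2$ does not depend on $i$. Hence
\begin{equation}\label{symder}
\|\nabla_Ug\|_2^2\leq\frac1{nv^{|U|}}\sum_S|S|\,\hat g(S)^2\qquad(U\neq\emptyset)\;.
\end{equation}
We also use the global hypercontractive inequality of Keevash, Lifshitz, Long and Minzer \cite{KLLM}, in the form recorded in \cite[Lemma 2.4]{FM}. If $s\leq1/2$, if $g$ has degree at most $k$, and if $\|\nabla_Ug\|_2^2\leq\beta$ for every $U$, including $U=\emptyset$, then
\begin{equation}\label{global}
\|g\|_4\leq5^k\beta^{1/4}\|g\|_2^{1/2}\;.
\end{equation}

\begin{prop}\label{propresonance}
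Let $k\geq2$. Let $n$ tend to infinity along a sequence of integers on which $\gcd(n,k)=d$ is constant and $np_n^k\to\theta\in\,]0,\infty[$. Along this sequence, on the scale $1/k$:
\begin{enumerate}
\item Every profile of $\CC_{1+1/k}$ is attainable.
\item The profile $1-\exp(-m\theta e^t/d)$ is attainable for $m=1$. If $d<k$, it is attainable for every positive integer $m$.
\item Every attainable profile $F$ belongs to $\CC_1$, and $\lim_{t\to-\infty}e^{-t}H_F(t)$ is an integer multiple of $\theta/d$.
\end{enumerate}
\end{prop}

\begin{rem}
For example, the curve $u\mapsto\mu_{u/\sqrt n}(A_n)$ of a monotone symmetric property can converge to $1-e^{-u^2/2}$ along the even integers, but not along any sequence of odd integers. Along the odd integers, it can converge to $1-e^{-cu^2}$, with $c>0$, if and only if $c$ is an integer.
\end{rem}

\begin{proof}[Proof of Proposition \ref{propresonance}]
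The first assertion is Lemma \ref{lemglue} with $\ell_n=k+1$.

For the second, let $n'=n/d$ and $k'=k/d$. For $1\leq a\leq m$, let $S_a$ be the preimage of $\{1,\dots,k'-1\}\cup\{k'-1+a\}$ under the projection $\ZZ/n\ZZ\to\ZZ/n'\ZZ$. If $m=1$ or $k'\geq2$, and $n$ is large, these sets have $mn'$ distinct translates in all. Each has size $k$ and meets a bounded number of the others. At $q=p_ne^{t/k}$, we thus have $mn'q^k\to m\theta e^t/d$ and $\Delta(q)=O(nq^{k+1})\to0$. We conclude by (\ref{janson}).

Now let $F$ be attained by $(A_n)$. Corollary \ref{corhazard}, with $\ell_n=k$, shows that $F\in\CC_1$. So $c=\lim_{t\to-\infty}e^{-t}H_F(t)$ exists and is finite. We may assume that $c>0$, and then $F(t)\sim ce^t$ as $t\to-\infty$.

We first choose a convenient point in the lower tail. Let $\eta>0$. The functions $F_n$ are monotone and converge to $F$ on a dense set. If $t$ is negative enough, it follows that $|\log(F_n(y)/(ce^y))|\leq\eta$ on $[t,t+1]$ for large $n$. By the mean value theorem, $|(\log F_n)'-1|\leq2\eta$ at some point of this interval. A diagonal argument gives $y_n\to-\infty$ such that $F_n'(y_n)\sim F_n(y_n)\sim ce^{y_n}$. We work at $s=p_ne^{y_n/k}$, with $f=\II_{A_n}$ and $\mu=\mu_s(A_n)$. Then
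\begin{equation}\label{point}
\mu\to0\;,\qquad\mu\sim\frac c\theta\,nv^k\;,\qquad\sum_S\hat f(S)^2=\mu\;,\qquad\sum_S|S|\hat f(S)^2=v\,\mu_s'(A_n)\sim k\mu\;.
\end{equation}

Let $\eta_n\geq0$ be any sequence tending to 0. Let $g$ be the part of the expansion of $f$ made of the terms with $|S|<k$, and of the terms with $|S|=k$ and $|\hat f(S)|\leq\eta_nv^{k/2}$. This function has the symmetries of $f$. The quantity $\|\nabla_Ug\|_2^2$ is at most $\mu$ if $U=\emptyset$. By (\ref{symder}), it is at most $k\mu/(nv^{k-1})=O(s)$ if $0<|U|<k$. It is at most $\eta_n^2$ if $|U|=k$, and it vanishes for larger $U$. So (\ref{global}) applies with $\beta=o(1)$, and H\"older's inequality gives
\begin{equation}\label{lowpart}
\|g\|_2^2=\EE_s[gf]\leq\|g\|_4\,\mu^{3/4}\leq5^k\beta^{1/4}\mu=o(\mu)\;.
\end{equation}

Taking $\eta_n=0$, we see that $\sum_{|S|<k}\hat f(S)^2=o(\mu)$. By (\ref{point}), $\sum_S(|S|-k)\hat f(S)^2=o(\mu)$. Since $|S|\leq(k+1)(|S|-k)$ for $|S|>k$, we deduce that
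\begin{equation}\label{highpart}
\sum_{|S|>k}|S|\hat f(S)^2=o(\mu)\;.
\end{equation}
Apply (\ref{symder}) to the part of $f$ of degree greater than $k$. It shows that the variance of $\nabla_Uf$ is $o(\mu/(nv^k))=o(1)$, uniformly over the sets $U$ of size $k$. But $\nabla_Uf$ takes integer values. Its mean $v^{-k/2}\hat f(U)$ is therefore within $\eta_n$ of the nearest integer $m_U$, for some sequence $\eta_n\to0$ which does not depend on $U$.

By (\ref{lowpart}) for this sequence, the sets with $m_U=0$ carry a total Fourier weight $o(\mu)$. For the other sets, $\hat f(U)^2=(1+o(1))m_U^2v^k$ uniformly. With (\ref{highpart}), we obtain
$$\mu\sim v^kQ_n\;,\qquad\mbox{where}\quad Q_n=\sum_{|U|=k}m_U^2\;.$$
By (\ref{point}), $Q_n/n\to c/\theta$. On the other hand, transitivity gives $kQ_n=n\sum_{U\ni1}m_U^2$. So $n$ divides $kQ_n$, which means that $n/d$ divides $Q_n$. The integers $dQ_n/n$ converge to $dc/\theta$, and this number is therefore an integer.
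\end{proof}

\end{document}
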